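# The Least Penalty Parameter for Local Saddle Points in a Gaussian Model of Degenerate Minimizers

Claude

*Autonomous unpublished manuscript*

Under the weak second-order sufficient conditions, an augmented Lagrangian has a local saddle point once its penalty parameter exceeds a threshold $r_0$. We determine the distribution of $r_0$ for quadratic programs with coordinate constraints whose Hessian is a Gaussian orthogonal ensemble matrix conditioned on these conditions. Suppose that $k\to\infty$ active inequalities have zero multipliers, and that there are $O(k)$ variables, of which $O(k^{2/3})$ are unconstrained. Suppose also that the curvatures of the augmenting function at zero are bounded above and away from zero. Then $wr_0/(k^{9/4}\log^{3/2}k)$ has the limiting distribution function $e^{-1/(2\rho)}$, where $w$ is a harmonic mean of these curvatures. We also find the exact logarithmic asymptotics of the lower tail of $r_0$ at all levels much larger than $\sqrt k$.

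## 1. Introduction

This paper concerns the smooth program

$$\min\ f(x)\quad\text{s.t.}\quad g_i(x)\le0,\ \ i=1,\dots,m,\qquad h_j(x)=0,\ \ j=1,\dots,l,\qquad x\in\mathbb R^n. \tag{P}$$

Its Lagrangian is $L=f+\lambda^Tg+\mu^Th$. An augmenting function $\sigma$ and a penalty parameter $r>0$ determine the augmented Lagrangian

$$L_r(x,\lambda,\mu)=f(x)+\mu^Th(x)+\frac r2|h(x)|^2+\inf_{u+g(x)\le0}\{-u^T\lambda+r\sigma(u)\}. \tag{1.1}$$

Hestenes [1] and Powell [2] introduced quadratic augmentation for equalities, and Rockafellar [3] developed its saddle point theory for inequalities. Sun, Li, and McKinnon [4] treated more general augmenting functions. Zhao, Zhang, and Zhou [5] proposed (1.1) and obtained local saddle points for all large $r$ under weak second-order sufficient conditions. These require the Hessian of $L$ to be positive only on the critical cone, whereas the standard conditions require positivity on a subspace containing that cone. Dolgopolik [6] gave a general existence theory, in which the infimum of the admissible $r$ is called the least local exact penalty parameter.

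For equality constraints, this threshold is determined by an eigenvalue problem [7]. The argument of [5] proceeds by contradiction and gives no estimate. We therefore ask: *how large is the threshold at a typical point satisfying the weak conditions, and how does it depend on $\sigma$?*

We answer this for coordinate constraints and a Gaussian Hessian. The relevant dimension is the number $k$ of active inequalities with zero multipliers, since these account for the difference between the weak and standard conditions. Under the assumptions in the abstract, the conditioned Hessian has norm about $\beta=k^{3/4}\sqrt{\log k}$, while the threshold has the much larger order $\beta^3$. It remains random in the limit and follows a Fréchet law. The function $\sigma$ enters this law through one harmonic mean. We also compute the logarithmic asymptotics of the probability that a prescribed $r\gg\sqrt k$ gives a local saddle point, allowing $o(k)$ unconstrained variables.

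The closest probabilistic work concerns positivity without a penalty term. Dean and Majumdar [8] computed the probability $\exp(-(\frac14\log3+o(1))k^2)$ that a Gaussian symmetric matrix of order $k$ is positive definite. This corresponds to the standard conditions. The weak conditions correspond to copositivity, for which volume estimates were obtained by Klep, Štrekelj, and Zalar [9] and by Štrekelj and Zalar [10]. The latter estimates place the probability of copositivity between $2^{-k(k+1)/2}$ and $1$. Chen, Peng, and Zhang [11] studied minimizers of unconditioned random quadratic forms on the simplex. We know of no earlier determination of the distribution of the threshold conditional on the weak conditions.

The proofs use standard Gaussian inequalities. Gaussian comparison over the orthant was used by Montanari and Richard [12], and our test vectors resemble the neighborhood vectors used for Max-Cut in [13].

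Section 2 fixes the model and recalls the tools. Section 3 treats a prescribed penalty parameter, derives the distribution of the threshold, and ends with an example.

## 2. Notation and Definitions

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The operator norm is $\|\cdot\|$, and $\langle A,B\rangle=\operatorname{tr}A^TB$. The operations $t^\pm=\max\{\pm t,0\}$ act coordinatewise. The notation $x_k\sim y_k$ means $x_k/y_k\to1$.

*Definition 2.1.* We say that $L_r$ has a local saddle point at $x^*$ if some $\lambda^*\ge0$ and $\mu^*$ satisfy

$$L_r(x^*,\lambda,\mu)\le L_r(x^*,\lambda^*,\mu^*)\le L_r(x,\lambda^*,\mu^*)$$

for all $\lambda\ge0$, all $\mu$, and all $x$ near $x^*$. The *least penalty parameter* $r_0\in[0,\infty]$ is the infimum of such $r>0$.

*Definition 2.2* (see [5]). A KKT triple $(x^*,\lambda^*,\mu^*)$ satisfies the *weak second-order sufficient conditions* (WSOSC) if $d^T\nabla^2_{xx}L(x^*,\lambda^*,\mu^*)d>0$ for every $d\ne0$ such that

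- $\nabla h_j(x^*)^Td=0$ for all $j$;
- $\nabla g_i(x^*)^Td\le0$ for all active $i$, with equality when $\lambda_i^*>0$.

*Definition 2.3* (Gaussian model). Partition $\{1,\dots,n\}$ into sets $W,J,E,F$, and put $S=J\cup E$. Let $k$ and $q$ be the cardinalities of $W$ and $F$. The model problem is

$$\min\ \sum_{i\in J}x_i+\frac12x^THx\quad\text{s.t.}\quad -x_i\le0\ \ (i\in W\cup J),\qquad x_j=0\ \ (j\in E). \tag{2.1}$$

The symmetric matrix $H$ has the law $\gamma$ of the Gaussian orthogonal ensemble, with density proportional to $e^{-|H|^2/4}$. Its entries on and above the diagonal are independent, with variance $2$ on the diagonal and $1$ elsewhere.

We always take $x^*=0$. Its unique KKT multipliers are $\lambda_i^*=1$ on $J$, $\lambda_i^*=0$ on $W$, and $\mu^*=0$. The cone in Definition 2.2 is

$$\mathcal C=\{x: x_W\ge0,\ x_S=0\}.$$

Let $e$ be the indicator vector of $W$, let $\Gamma=ee^T/k$, and let $I_W,I_F$ be the coordinate projections. If $\gamma(K)>0$, then $\gamma_K$ denotes $\gamma$ conditioned on $K$. We use three known facts.

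**(F1)** *Talagrand's transport inequality* [14]. There is a coupling of $G$ with law $\gamma$ and $H$ with law $\gamma_K$ such that $\mathbb E|H-G|^2\le-4\log\gamma(K)$.

**(F2)** *Sudakov–Fernique comparison* [15, Theorem 2.2.3]. Let $\psi$ be continuous on a compact subset $T$ of the unit sphere. If $G$ has law $\gamma$ and $\xi$ is a standard normal vector, then

$$\mathbb E\max_{x\in T}\{-x^TGx-\psi(x)\}\le\mathbb E\max_{x\in T}\{2\xi^Tx-\psi(x)\}.$$

The comparison applies because the means agree and the increment variances satisfy $4(1-(x^Ty)^2)\le4|x-y|^2$.

**(F3)** *Concentration on convex sets.* If $K$ is convex and $\Phi$ is $1$-Lipschitz in the Frobenius norm, then

$$\gamma_K\big(|\Phi-\mathbb E_{\gamma_K}\Phi|\ge t\big)\le2e^{-t^2/4}.$$

This is Gaussian concentration combined with Caffarelli's contraction theorem [16].

## 3. Distribution of the Least Penalty Parameter

The augmenting function is required to have the four properties used in [5]:

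(A1) $\sigma$ vanishes at $0$ and is positive elsewhere;

(A2) moving one coordinate of $u$ toward $0$ does not increase $\sigma(u)$;

(A3) $\sigma$ is $C^1$, with $\nabla\sigma(0)=0$;

(A4) $\sigma$ is $C^2$ near $0$, with $\nabla^2\sigma(0)$ positive definite.

By (A2), $\partial_i\sigma$ vanishes on $\{u_i=0\}$. Hence $\nabla^2\sigma(0)$ is diagonal. Denote its entries by $w_i$, $i\in W\cup J$, and set $w_i=1$ for $i\in E$. Put

$$w=\Big(\frac1k\sum_{i\in W}\frac1{w_i}\Big)^{-1},\qquad s=wr.$$

All asymptotic statements concern sequences of models for which

$$k\to\infty,\qquad n\le C_0k,\qquad C_0^{-1}\le w_i\le C_0, \tag{3.1}$$

with $C_0$ fixed. The partition, $\sigma$, and $r$ may depend on $k$.

Define $\pi(x)=\sum_{i\in W}w_i(x_i^-)^2+\sum_{i\in S}w_ix_i^2$ and

$$K_r=\{H: x^THx+r\pi(x)\ge0\ \ \forall x\in\mathbb R^n\},\qquad K_\infty=\{H:x^THx\ge0\ \ \forall x\in\mathcal C\}.$$

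These sets are closed and convex, they have positive measure, and $K_r\subset K_\infty$.

**Lemma 3.1.** *Fix $0<r<\infty$. Outside a $\gamma$-null set, the following are equivalent: $L_r$ has a local saddle point at $0$; $r_0\le r$; $H\in K_r$. Outside a null set, WSOSC is equivalent to $H\in K_\infty$.*

*Proof.* We have $L_r(0,\lambda,\mu)=0$ whenever $\lambda\ge0$. Choosing $u=-g(x)$ in (1.1) gives $L_r\le L+O(|x|^2)$. The multipliers of a local saddle point therefore satisfy $\nabla_xL=0$ at the origin, so they equal $(\lambda^*,0)$.

For these multipliers, the infimum in (1.1) minimizes $-\sum_{i\in J}u_i+r\sigma(u)$ subject to $u_i\le x_i$. Replace $u_i$ by $\min\{x_i,0\}$ on $W$, and by $\max\{u_i,\min\{x_i,0\}\}$ on $J$. By (A2), the value does not increase, and now $|u_i|\le|x_i|$ for all $i$. For small $x$, (A3) gives $r|\nabla\sigma|\le1$ on this box. We may then raise $u_i$ to $x_i$ on $J$ without increasing the value. This identifies a minimizer, and (A4) yields

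$$L_r(x,\lambda^*,0)=\tfrac12\big(x^THx+r\pi(x)\big)+o(|x|^2).$$

Let $\varphi_r(H)$ be the minimum of $x^THx+r\pi(x)$ on the unit sphere. If $\varphi_r(H)>0$, there is a local saddle point, and so $r_0\le r$. If $r_0\le r$, then $\varphi_{r'}(H)\ge0$ for every $r'>r$, and so $\varphi_r(H)\ge0$. Since $\varphi_r(H+tI)=\varphi_r(H)+t$, the set $\{\varphi_r=0\}$ is null. The same observation for the minimum of $x^THx$ over unit vectors in $\mathcal C$ proves the last assertion. □

**Lemma 3.2.** *Let $K$ be convex with $\gamma(K)>0$, and let $\bar H$ be the mean of $\gamma_K$. Then*

$$\gamma_K\big(\|H-\bar H\|>8\sqrt n\big)\le e^{-n}. \tag{3.2}$$

*If $\Omega\subset K$ and $\gamma_K(\Omega)\ge1-\delta$ with $\delta\le1/2$, then every symmetric $V$ satisfies*

$$\log\gamma(\Omega+V)\ge\log\gamma(K)-\tfrac12\langle\bar H,V\rangle-\tfrac14|V|^2-4|V|-2\delta. \tag{3.3}$$

*Proof.* Choose a $1/4$-net of the unit sphere with at most $9^n$ points. The norm $\|H-\bar H\|$ is at most twice the maximum of $|x^T(H-\bar H)x|$ on the net. Thus (F3) bounds the probability in (3.2) by $2\cdot9^ne^{-4n}\le e^{-n}$.

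Translation of the density gives

$$\gamma(\Omega+V)=\gamma(\Omega)\,\mathbb E_{\gamma_\Omega}\exp\big(-\tfrac12\langle H,V\rangle-\tfrac14|V|^2\big).$$

By (F3), the mean of $|\langle H-\bar H,V\rangle|$ is at most $4|V|$ under $\gamma_K$, hence at most $8|V|$ under $\gamma_\Omega$. Jensen's inequality and $\log(1-\delta)\ge-2\delta$ give (3.3). □

We first treat a prescribed $r\in(0,\infty]$. With $1/\infty=0$ and $1/0=\infty$, put

$$N=\min\Big\{\sqrt k,\ \frac{s^2}k,\ \Big(\frac kq\Big)^{3/2}\Big\},\qquad\tau=\sqrt{2\log N},\qquad\Theta=(k\tau^2)^{2/3}+q.$$

Let $a$ be the unique positive solution of

$$a=\Theta(ka)^{-1/3}+k\tau^2/s, \tag{3.4}$$

and define

$$b=(a\tau^2/k)^{1/3},\qquad c=(ka)^{1/3},\qquad M=aI_W+b\,ee^T+cI_F,\qquad R=ka(2a-k\tau^2/s).$$

**Theorem 3.3.** *Assume (3.1), $q=o(k)$, and $r/\sqrt k\to\infty$, where $r=\infty$ is allowed. Let $\bar H$ be the mean of $\gamma_{K_r}$. Then*

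$$-\log\gamma(K_r)\sim R/4,\qquad|\bar H-M|^2=o(R).$$

*Proof.* The assumptions give $N,\tau\to\infty$. The definitions give

$$a=\frac{\tau^2}b+\frac qc+\frac{k\tau^2}s,\qquad R=ka^2+k^2b^2+qc^2,\qquad ka^2\le R\le2ka^2. \tag{3.5}$$

With $a_0=\Theta^{3/4}k^{-1/4}$, equation (3.4) implies

$$\max\{a_0,k\tau^2/s\}\le a\le a_0+k\tau^2/s. \tag{3.6}$$

Since $\sqrt{k/N}=\max\{k^{1/4},k/s,q^{3/4}k^{-1/4}\}$, it follows for large $k$ that

$$\sqrt{k/N}\le a\le3\tau^2\sqrt{k/N}. \tag{3.7}$$

Thus $a\to\infty$ and $a=o(\sqrt k)$, whence $a=o(c)$ and $a=o(r)$. Also $b\le a/\sqrt k$ by (3.5), so $|M|^2=R+2kab\sim R$.

*Step 1: a lower bound for $\gamma(K_r)$.* Fix $\varepsilon>0$, and put $a'=(1+\varepsilon)a$ and $M'=M+\varepsilon aI_W$. On the unit sphere, $\psi(x)=x^TM'x+r\pi(x)$ equals

$$a'+b(e^Tx)^2+(c-a')|x_F|^2+\sum_{i\in S}(rw_i-a')x_i^2+\sum_{i\in W}rw_i(x_i^-)^2.$$

When $r=\infty$, restrict $x$ to $\mathcal C$ and omit the sums involving $r$, here and below. Write

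$$\xi_W^Tx_W=\tau e^Tx+\sum_{i\in W}(\xi_i-\tau)(x_i^+-x_i^-).$$

For large $k$, completing squares gives

$$\begin{aligned}2\xi^Tx-\psi(x)\le{}&-a'+\frac{\tau^2}b+\frac{|\xi_F|^2}{c-a'}+\sum_{i\in W}\frac{(\xi_i-\tau)^2}{rw_i}\\&+\sum_{i\in S}\frac{\xi_i^2}{rw_i-a'}+2\Big(\sum_{i\in W}\big((\xi_i-\tau)^+\big)^2\Big)^{1/2}.\end{aligned}$$

By (3.5), the first line of the right side has expectation $-\varepsilon a+o(a)$. The sum over $S$ has expectation $O(k/s)=o(a)$. The last term also has expectation $o(a)$, by (3.7) and

$$\mathbb E\big((\xi_i-\tau)^+\big)^2\le\frac{e^{-\tau^2/2}}{\sqrt{2\pi}}\int_0^\infty t^2e^{-\tau t}\,dt\le\frac1{N\tau^3}.$$

By (F2), the expectation of $\max_x\{-x^TGx-\psi(x)\}$ tends to $-\infty$. This maximum is $1$-Lipschitz in $G$, so (F3) shows that $G+M'\in K_r$ with probability tending to one. Apply (3.3) with $K$ the whole space, $\Omega=K_r-M'$, and $V=M'$. Since $|M'|\le(1+\varepsilon+o(1))\sqrt R$ and $\varepsilon$ is arbitrary,

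$$-4\log\gamma(K_r)\le(1+o(1))R. \tag{3.8}$$

*Step 2: test vectors.* Couple $G$ and $H$ as in (F1), with $K=K_r$. Let $p=\mathbb P(\xi_1\le1-\tau)$. Integrating the normal density over $[\tau-1,\tau-\frac12]$ gives $p\ge e^{\tau/2}/(6N)$. By (3.7),

$$\eta:=\frac{a^2}{kp}\le54\tau^4e^{-\tau/2}\to0.$$

Define a symmetric matrix $B$, indexed by $W$, by

$$B_{ii}=0,\qquad B_{ij}=p^{-1}\mathbf 1\{G_{ij}\le1-\tau\}-1\quad(i\ne j).$$

Its entries above the diagonal are independent and centered, and satisfy

$$B_{ij}\ge-1,\qquad\mathbb EB_{ij}^2\le p^{-1},\qquad\mathbb EB_{ij}^4\le p^{-3},\qquad\mathbb EG_{ij}B_{ij}\le1-\tau.$$

Put $\ell=\tau/b$, $t_i=\ell/k+\tau/(rw_i)$, and $D=\operatorname{diag}(t_i)_{i\in W}$. By (3.1) and (3.5),

$$\tau\sum_{i\in W}t_i=a-\frac qc,\qquad\|D\|=O(a/k),\qquad\ell^2=\frac{kb}a\le\sqrt k.$$

On the $W$ block, set $\Delta=DB$ and $Y=I+\ell\Gamma+\Delta$. Let $U=G_{FW}$. Form the $n\times k$ matrix $Z$ whose row blocks on $W,F,S$ are $Y,-U/c,0$, and let $X=ZZ^T$.

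Since $Y_{ij}\ge-\tau/(rw_i)$, every column $x$ of $Z$ satisfies $r\pi(x)\le k\tau^2/s$. When $r=\infty$, every column lies in $\mathcal C$. In either case, $H\in K_r$ gives

$$\langle H,X\rangle\ge-k^2\tau^2/s.$$

The term $G_{ij}Y_{i\nu}Y_{j\nu}$ has mean zero unless $i\ne j$ and $\nu\in\{i,j\}$. As $Y_{ii}=1+\ell/k\ge1$,

$$\mathbb E\langle G_{WW},YY^T\rangle\le-2(k-1)(\tau-1)\sum_{i\in W}t_i.$$

The matrices $Y$, $U$, and $G_{FF}$ are independent. The two mixed blocks therefore contribute $-(2q/c)\operatorname{tr}Y\le-2kq/c$ to $\mathbb E\langle G,X\rangle$, and the $F$ block contributes zero. Hence $\mathbb E\langle G,X\rangle\le-(2-o(1))ka$, and

$$\mathbb E\langle H-G,aX\rangle\ge(1-o(1))R. \tag{3.9}$$

*Step 3: $aX$ is close to $M$.* We have $M/a=I_W+\ell^2\Gamma+(k/c^2)I_F$. The $W$ block of $X-M/a$ is

$$2\ell\Gamma+\Delta+\Delta^T+\ell(\Delta\Gamma+\Gamma\Delta^T)+\Delta\Delta^T.$$

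The variance bound for $B$ gives $\mathbb E|\Delta|^2=O(k\eta)$ and $\mathbb E|\Delta\Gamma|^2=O(\eta)$. Counting closed walks of length four gives

$$\mathbb E|\Delta\Delta^T|^2\le\|D\|^4\,\mathbb E\operatorname{tr}B^4\le\|D\|^4\Big(\frac{2k^3}{p^2}+\frac{k^2}{p^3}\Big)=O\Big(k\eta^2+\frac{k\eta^3}{a^2}\Big).$$

Thus the $W$ block has mean square norm $o(k)$, and $\mathbb E|Y|^2=O(k)$. Since $q/c^2\le a/c\to0$, the other nonzero blocks satisfy

$$\frac{\mathbb E|UY^T|^2}{c^2}=\frac q{c^2}\mathbb E|Y|^2=o(k),\qquad\frac{\mathbb E|UU^T-kI|^2}{c^4}=\frac{kq(q+1)}{c^4}=o(k).$$

Consequently $\mathbb E|aX-M|^2=o(R)$.

Now (F1) and (3.8) give

$$|\bar H|^2\le\mathbb E|H-G|^2\le-4\log\gamma(K_r)\le(1+o(1))R.$$

By Cauchy–Schwarz, we may replace $aX$ by $M$ in (3.9), obtaining $\langle\bar H,M\rangle\ge(1-o(1))R$. Since $|M|^2\sim R$, this implies $|\bar H|^2\ge(1-o(1))R$ and proves the first assertion. Expanding $|\bar H-M|^2$ proves the second. □

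**Corollary 3.4.** *Under (3.1) and $q=o(k)$,*

$$-\log\mathbb P(\mathrm{WSOSC})\sim\tfrac12\sqrt k\,\big((k\log k)^{2/3}+q\big)^{3/2}.$$

*Proof.* For $r=\infty$, we have $R=2\sqrt k\,\Theta^{3/2}$. If $q\le k^{2/3}\log k$, then $\tau^2\sim\log k$. Otherwise $(k\tau^2)^{2/3}\le(k\log k)^{2/3}=o(q)$. □

We now come to the main result. In its third case, the leading terms of $\log\gamma(K_r)$ and $\log\gamma(K_\infty)$ cancel, so the two sets must be compared directly.

**Theorem 3.5.** *Assume (3.1), $q=O(k^{2/3})$, $r/\sqrt k\to\infty$, and $r\le\exp(k)$. Put $\beta=k^{3/4}\sqrt{\log k}$ and $s=wr$. Then*

$$-\log\mathbb P(r_0\le r\mid\mathrm{WSOSC})\sim\begin{cases}\dfrac{k^3}{s^2}\log^2\dfrac{s^2}k,&s/\beta\to0,\\[2ex]\dfrac{\beta^2}4\big(\alpha^2+\alpha^{2/3}-2\big),&s/\beta\to\rho\in(0,\infty),\\[2ex]\dfrac{\beta^3}{2s},&s/\beta\to\infty,\end{cases}$$

*where $\alpha>1$ solves $\alpha-\alpha^{-1/3}=1/\rho$.*

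*Proof.* By Lemma 3.1, the probability is $\gamma(K_r)/\gamma(K_\infty)$. Corollary 3.4 gives $-\log\gamma(K_\infty)\sim\beta^2/2$.

*Case 1: $s/\beta\to0$.* Here $s^2/k\le\sqrt k\log k$ eventually, while the other two quantities defining $N$ are at least a constant multiple of $\sqrt k$. Hence $\tau^2\sim2\log(s^2/k)$.

We claim that $\beta/\sqrt k=o(k\tau^2/s)$. This is immediate when $s\le k^{0.7}$. Otherwise $\tau^2$ has order $\log k$, and the ratio of the two quantities has order $s/\beta$.

Since $a_0=O(\beta/\sqrt k)$, (3.6) gives $a\sim k\tau^2/s$. Thus $R\sim k^3\tau^4/s^2$ and $\beta^2=o(R)$. Theorem 3.3 gives the result.

*Case 2: $s/\beta\to\rho$.* Now $\tau^2\sim\log k$ and $\Theta\sim(k\log k)^{2/3}$. By (3.4), $a\sqrt k/\beta\to\alpha$. Therefore $R/\beta^2\to\alpha^2+\alpha^{2/3}$, and Theorem 3.3 again applies.

*Case 3: $s/\beta\to\infty$.* The computation in Case 2 holds with $\alpha=1$, both for $K_r$ and for $K_\infty$. For either set, with its own parameters and mean, it gives

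$$a\sim\beta/\sqrt k,\qquad kb\sim\beta,\qquad|\bar H-M|=o(\beta),\qquad|\bar H|=O(\beta). \tag{3.10}$$

*We first translate most of $K_\infty$ into $K_r$.* Let $\bar H$ be the mean of $\gamma_{K_\infty}$, and let $\Pi=I-I_F$. This measure is invariant under permutations of $W$ and sign changes of coordinates outside $W$. Moreover, $K_\infty$ places no restriction on the rows in $S$. Hence

$$\Pi\bar H=\bar aI_W+\bar\beta\Gamma,$$

where (3.10) gives $\bar a=O(\beta/\sqrt k)=o(\sqrt k)$ and $\bar\beta\sim\beta$.

Fix $\varepsilon>0$, let $C_\varepsilon=82(1+1/\varepsilon)C_0^2$, and set

$$V=(1+2\varepsilon)\frac{\beta^2}s\Gamma+\frac{C_\varepsilon k}rI,\qquad\Omega=\{H\in K_\infty:\|H-\bar H\|\le8\sqrt n\}.$$

Take $H\in\Omega$ and put $H'=H+V$. For large $k$,

$$\|\Pi H'-\beta'\Gamma\|\le9\sqrt n,\qquad\beta':=\bar\beta+(1+2\varepsilon)\beta^2/s\sim\beta. \tag{3.11}$$

In particular, $\|\Pi H'\Pi\|=o(r)$.

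Write any $x$ as $y+z$, where $y$ is its projection on $\mathcal C$. Then $z=\Pi z$ and $\pi(x)=\sum_{i\in W\cup S}w_iz_i^2$. Completing squares in $z$ gives, uniformly in $x$ and $H\in\Omega$,

$$x^TH'x+r\pi(x)\ge y^TH'y-(1+o(1))\sum_{i\in W\cup S}\frac{(H'y)_i^2}{rw_i}.$$

By (3.11), the last sum is at most

$$(1+\varepsilon)\frac{(\beta')^2}s\,y^T\Gamma y+\Big(1+\frac1\varepsilon\Big)\frac{81C_0n}r|y|^2.$$

For large $k$, it follows that $x^TH'x+r\pi(x)\ge y^T(H'-V)y=y^THy\ge0$. Thus $\Omega+V\subset K_r$.

We have $|\operatorname{tr}\bar H|=O(\sqrt k\,\beta)$ and $k^{3/2}=o(\beta^2)$. Therefore

$$\langle\bar H,V\rangle=(1+2\varepsilon+o(1))\beta^3/s,\qquad|V|=O(\beta^2/s).$$

Each of $|V|$, $|V|^2$, and $\exp(-n)$ is $o(\beta^3/s)$; the last estimate uses $r\le\exp(k)$. Lemma 3.2, followed by $\varepsilon\to0$, yields

$$\log\frac{\gamma(K_\infty)}{\gamma(K_r)}\le(1+o(1))\frac{\beta^3}{2s}. \tag{3.12}$$

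*We next map $K_r$ into $K_\infty$.* Let $v_i=1/w_i$ on $W$ and $v_i=0$ elsewhere. Put

$$\theta=\frac\beta{kr},\qquad Q=I-\theta ve^T,\qquad\Psi(H)=Q^THQ+\frac{\theta^2rk}w\,ee^T.$$

For $y\in\mathcal C$, we have $\pi(Qy)\le\theta^2(e^Ty)^2k/w$. Hence $\Psi(K_r)\subset K_\infty$. The affine map $\Psi$ has Jacobian $(\det Q)^{n+1}=(1-\beta/s)^{n+1}$.

Write $\Psi(H)=H-A$, where

$$A=\theta(ev^TH+Hve^T)-\theta^2\big(v^THv+rk/w\big)ee^T.$$

A change of variables and Jensen's inequality give

$$\log\frac{\gamma(K_\infty)}{\gamma(K_r)}\ge(n+1)\log\Big(1-\frac\beta s\Big)+\frac12\mathbb E\langle H,A\rangle-\frac14\mathbb E|A|^2. \tag{3.13}$$

Here and in the rest of the proof, expectations and $\bar H$ refer to $\gamma_{K_r}$.

Applying (F3) to each coordinate gives $\mathbb E|(H-\bar H)u|^2=O(n|u|^2)$ for any fixed $u$. Together with (3.10), this yields

$$\mathbb E|He-\beta e|^2+\mathbb E|Hv-(\beta/w)e|^2=o(\beta^2k).$$

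Consequently $\mathbb E|A|^2=O(\beta^4/s^2)$, and

$$\begin{aligned}\mathbb E\langle H,A\rangle&=2\theta\,\mathbb E(He)^T(Hv)-\theta^2\,\mathbb E\big[(v^THv+rk/w)\,e^THe\big]\\&=(2+o(1))\frac{\beta^3}s-(1+o(1))\frac{\beta^3}s+O\Big(\frac{\beta^4}{s^2}\Big).\end{aligned}$$

The Jacobian term in (3.13) is $O(k\beta/s)$. Both this and $\beta^4/s^2$ are $o(\beta^3/s)$. Hence (3.13) gives the lower bound matching (3.12). □

**Corollary 3.6.** *Assume (3.1) and $q=O(k^{2/3})$. For every fixed $\rho>0$,*

$$\mathbb P\big(wr_0\le\rho\,k^{9/4}\log^{3/2}k\ \big|\ \mathrm{WSOSC}\big)\longrightarrow\exp\Big(-\frac1{2\rho}\Big).$$

*If $r/\beta^3\to\infty$ and $r\le\exp(k)$, then $\mathbb P(r_0>r\mid\mathrm{WSOSC})\sim\beta^3/(2wr)$.*

*Proof.* Both statements follow from the third case of Theorem 3.5. For the first, take $s=\rho\beta^3$. For the second, use $1-\exp(-t)\sim t$ as $t\to0$. □

*Example 3.7.* Minimize $\frac12x^THx$ over $\mathbb R^k_+$. Take either augmenting function displayed in [5], namely $\sigma(u)=|u|^2$ or $\sigma(u)=\exp(|u|^2)-1$. In both cases $w=2$. The standard second-order conditions say that $H$ is positive definite, and then $r_0=0$.

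The weak conditions already allow arbitrarily large thresholds when $k=2$. For $0<\varepsilon<1$, checking the two quadrants with mixed signs shows that

$$H=\begin{pmatrix}\varepsilon&1\\1&1\end{pmatrix}\quad\text{has}\quad r_0=\frac{1-\varepsilon}{2\varepsilon}.$$

For Gaussian $H$ conditioned on WSOSC, large thresholds are typical. By Corollary 3.6, the median of $r_0$ is asymptotic to

$$\frac{k^{9/4}\log^{3/2}k}{4\log2}.$$

Meanwhile, (3.2) and (3.10) give $\|H\|/\beta\to1$ in probability. The ratio $r_0/\|H\|$, which is unchanged by rescaling the objective, therefore has order $k^{3/2}\log k$ in probability.

In this model, a penalty parameter comparable to the norm of the Hessian succeeds with conditional probability tending to zero, and the choice of $\sigma$ changes the limiting threshold only by the factor $1/w$. The proofs use the Gaussian law and the coordinate form of the constraints. They do not give the limit law beyond $q=O(k^{2/3})$, or the exact large deviation constants when $r=O(\sqrt k)$ or $q$ is proportional to $k$.

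## References

[1] M. R. Hestenes, "Multiplier and gradient methods," *Journal of Optimization Theory and Applications*, vol. 4, pp. 303–320, 1969.

[2] M. J. D. Powell, "A method for nonlinear constraints in minimization problems," in *Optimization*, R. Fletcher, Ed., pp. 283–298, Academic Press, 1969.

[3] R. T. Rockafellar, "Augmented Lagrange multiplier functions and duality in nonconvex programming," *SIAM Journal on Control*, vol. 12, pp. 268–285, 1974.

[4] X. L. Sun, D. Li, and K. I. M. McKinnon, "On saddle points of augmented Lagrangians for constrained nonconvex optimization," *SIAM Journal on Optimization*, vol. 15, pp. 1128–1146, 2005.

[5] W. Zhao, J. Zhang, and J. Zhou, "Existence of local saddle points for a new augmented Lagrangian function," *Mathematical Problems in Engineering*, vol. 2010, Article ID 324812, 2010.

[6] M. V. Dolgopolik, "Augmented Lagrangian functions for cone constrained optimization: the existence of global saddle points and exact penalty property," *Journal of Global Optimization*, vol. 71, pp. 237–296, 2018.

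[7] D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, 1982.

[8] D. S. Dean and S. N. Majumdar, "Large deviations of extreme eigenvalues of random matrices," *Physical Review Letters*, vol. 97, Article ID 160201, 2006.

[9] I. Klep, T. Štrekelj, and A. Zalar, "A random copositive matrix is completely positive with positive probability," *SIAM Journal on Applied Algebra and Geometry*, vol. 8, pp. 583–611, 2024.

[10] T. Štrekelj and A. Zalar, "Construction of exceptional copositive matrices," arXiv:2502.20133, 2025.

[11] X. Chen, J. Peng, and S. Zhang, "Sparse solutions to random standard quadratic optimization problems," *Mathematical Programming*, vol. 141, pp. 273–293, 2013.

[12] A. Montanari and E. Richard, "Non-negative principal component analysis: message passing algorithms and sharp asymptotics," *IEEE Transactions on Information Theory*, vol. 62, pp. 1458–1484, 2016.

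[13] C. Carlson, A. Kolla, R. Li, N. Mani, B. Sudakov, and L. Trevisan, "Lower bounds for Max-Cut in $H$-free graphs via semidefinite programming," *SIAM Journal on Discrete Mathematics*, vol. 35, pp. 1557–1568, 2021.

[14] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geometric and Functional Analysis*, vol. 6, pp. 587–600, 1996.

[15] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*, Springer, 2007.

[16] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Communications in Mathematical Physics*, vol. 214, pp. 547–563, 2000.
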